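\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bp}{\boldsymbol{\pi}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Service Rate Regions of Systematic MDS Codes\\ with Sub-packetization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coded storage system can serve a popular object beyond the capacity of its own node by decoding it from other nodes. Akta\c{s}, Joshi, Kadhe, Kazemi and Soljanin proved that a systematic $[n,k]$ maximum-distance-separable (MDS) code on $n\ge 2k$ unit-capacity nodes has the service rate region $\sum_i(\min(\lambda_i,1)+k(\lambda_i-1)^+)\le n$. In their model a contacted node sends everything it stores. We let each node hold $\ell$ symbols and charge it only for the symbols it sends. We prove an outer bound for all systematic MDS codes, linear or not, and all $n>k\ge2$ and $\ell\ge1$. We construct linear codes over large fields that attain this bound whenever $n-k\ge\min\{\ell+1,\lceil k/\ell\rceil\}(k+\ell-1)$. In this range, the largest possible region is obtained by replacing the coefficient $k$ with $1+(k-1)/\ell$. Known regenerating codes attain the bound when $k-1\le\ell\le n-k$ and when $(n-k)^n$ divides $\ell$. No linear code with linear downloads attains it when $2\le\ell\le n-k\le k-3$. Finally, if a fraction $\delta$ of the cost of a full read is a fixed overhead and $n\ge4k+3$, then sub-packetization can enlarge the region exactly when $\delta<(k-1)/(k+1)$.
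\end{abstract}

\section{Introduction}

The demand for objects in a storage system is uneven and changes over time. Erasure coding helps, because requests that overflow the node holding an object can be moved to idle nodes. The \emph{service rate region} measures this flexibility. It is the set of request rates $(\lambda_1,\dots,\lambda_k)$ for $k$ objects that $n$ nodes of limited capacity can sustain.

For systematic MDS codes, the basic result is due to Akta\c{s} et al.\ \cite[Theorems 1 and 2]{AJKKS}; see also \cite{Allerton}. If $n\ge2k$ and each node has capacity one, the region is
\begin{equation}\label{eq:old}
\sum_{i=1}^k\Big(\min(\lambda_i,1)+k(\lambda_i-1)^+\Big)\le n .
\end{equation}
The coefficient $k$ is the cost of an overflowing request, which occupies $k$ whole nodes. We ask how far this cost can be lowered when the content of a node consists of $\ell$ symbols and the node may send fewer than $\ell$. The storage overhead and the failure tolerance stay the same, and each object remains uncoded on its own node.

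\vspace{0.1cm}\noindent\textbf{Motivating Example.}
Let $k=2$ and $n=4$. By \eqref{eq:old}, a single object can be served at rate at most $5/2$. Now split the objects $a$ and $b$ into halves and store
\[
(a_1,\,a_2),\qquad (b_1,\,b_2),\qquad (a_1+b_1,\,a_2+b_2),\qquad (a_2+b_1,\,a_1+a_2+b_2),
\]
a binary MDS code familiar from work on node repair \cite{Survey}. Object $a$ can be decoded from $b_2$, $a_2+b_2$ and $a_1+a_2+b_2$. Object $b$ can be decoded from $a_2$, $a_2+b_2$ and $a_2+b_1$. Such a request takes half a unit from each of three nodes. Hence either object can be served at rate $1+2=3$, and the region contains the whole triangle $\lambda_a+\lambda_b\le3$.

\vspace{0.1cm}\noindent\textbf{Related Previous Work.}
The region \eqref{eq:old} has since been studied as a polytope by Alfarano et al.\ \cite{AKRS}, and extended to partly systematic MDS codes by Ly and Soljanin \cite{LS}. Yadav et al.\ \cite{YCB} show that the largest total rate for $t$ objects is $t+(n-t)/k$ once $n\ge k+t$. For $k=3$, Di Giusto et al.\ \cite{Oval} use ovals to obtain non-systematic MDS matrices with region $\sum_i\lambda_i\le n/2$. All of these works take $\ell=1$.

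Partial downloads are standard in node repair. There, minimum storage regenerating (MSR) codes meet the cut-set bound of Dimakis et al.\ \cite{Dimakis} with every set of helper nodes \cite{RSK,YB}. For small $\ell$ we need codes in which each of $k+\ell-1$ helpers sends one symbol. Shah et al.\ \cite{SRKR} showed that linear MSR codes of this kind do not exist for $2\le\ell\le k-3$. Efficient repair with small $\ell$ is possible through piggybacking \cite{Piggy} and related constructions \cite{RTGE}, and Hou et al.\ \cite{HLH} meet the cut-set bound with designated helpers. The load caused by a repair is studied in \cite{ParaRC}. Attaining a whole service rate region asks for more than one good helper set per node. The optimal helper sets of each object must be able to fill all remaining nodes evenly, whichever systematic nodes are already busy. To our knowledge, the service rate region of MDS codes has not previously been determined for $\ell>1$.

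\vspace{0.1cm}\noindent\textbf{Results and Organization.}
Our main result (Theorems~\ref{thm:outer} and~\ref{thm:main}) is the following. Let $k\ge2$ and
\begin{equation}\label{eq:length}
n-k\;\ge\;\min\{\ell+1,\lceil k/\ell\rceil\}\,(k+\ell-1).
\end{equation}
Then over every sufficiently large field there is a linear systematic MDS code with $\ell$ symbols per node whose service rate region is exactly
\begin{equation}\label{eq:new}
\sum_{i=1}^k\Big(\min(\lambda_i,1)+\Big(1+\frac{k-1}{\ell}\Big)(\lambda_i-1)^+\Big)\le n .
\end{equation}
No systematic MDS code with these parameters serves a demand outside \eqref{eq:new}. For $\ell=1$ and for $\ell\ge k-1$, the condition $n\ge2k+\ell-1$ is necessary and sufficient for attaining \eqref{eq:new}. Thus the theorem of \cite{AJKKS} is the case $\ell=1$.

Compared with \eqref{eq:old}, the supported overflow grows by the factor $k\ell/(k+\ell-1)$. For example, with $k=10$ and $n=43$, two symbols per node raise the largest rate of one object from $5.2$ to more than $8.6$.

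Section~\ref{sec:model} gives the model. Section~\ref{sec:region} describes the outer bound for general parameters and lists all our results. Section~\ref{sec:codes} constructs the codes. Section~\ref{sec:water} proves the outer bound and reduces it to corner points, and Section~\ref{sec:match} serves those points. Section~\ref{sec:overhead} treats service times that are not proportional to the amount of data sent. The effect of such service times on sub-packetization is raised in \cite[Section VIII]{AJKKS} for objects spread over several nodes. We address the version in which each object stays on one node. Section~\ref{sec:open} states what remains open.

\vspace{0.1cm}\noindent\textbf{Reading Guide.}
Sections~\ref{sec:codes} and~\ref{sec:water} can be read in either order. Section~\ref{sec:match} uses both.

\section{Distributed Service Model}\label{sec:model}

Throughout, $n>k\ge2$, $\ell\ge1$, $[m]=\{1,\dots,m\}$, and
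\[
r=n-k,\qquad s=\min(\ell,r),\qquad d=k+s-1 .
\]
We write $\be_i$ for a unit vector and $\one_S$ for the indicator vector of a set $S$.

\subsection{Data Storage Model}

The objects $x_1,\dots,x_k$ lie in $\F^\ell$, where $\F$ is a finite alphabet with at least two elements. Node $j\in[n]$ stores a function $c_j\in\F^\ell$ of the objects. The number $\ell$ is the \emph{sub-packetization}.

An \emph{$(n,k,\ell)$ code} is such a system that is systematic and MDS. That is, $c_i=x_i$ for $i\in[k]$, and any $k$ nodes determine all the objects. By counting, the contents of any $k$ nodes then take every possible value. Nodes $k+1,\dots,n$ are the \emph{parity nodes}. The code is \emph{linear} if $\F$ is a field and each $c_j$ is a linear function.

\subsection{Data Access Model}

In a \emph{download scheme} for object $i$, each node $j$ sends $b_j\in\{0,\dots,\ell\}$ symbols that are a fixed function of $c_j$, and these symbols together determine $x_i$. A request served in this way uses $b_j/\ell$ units of the capacity of node $j$. We normalize the capacity $\mu$ of every node to $1$.

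\begin{definition}
The \emph{service rate region} of a code is the set of $\bl\in\mathbb{R}_{\ge0}^k$ for which each $\lambda_i$ can be split among download schemes for object $i$ so that every node has total load at most $1$.
\end{definition}

The region is convex, and it is closed under decreasing coordinates within $\mathbb{R}^k_{\ge0}$. For $\ell=1$ it is the region defined in \cite{AJKKS}.

\section{The Service Rate Region of Interest}\label{sec:region}

Given $\bl$, put $\lambda_j=0$ for $j>k$. Call object $i$ \emph{hot} if $\lambda_i>1$, and let $H$ be the set of hot objects. The total overflow and the idle capacity of node $j$ are
\[
E=\sum_{i=1}^k(\lambda_i-1)^+,\qquad u_j=(1-\lambda_j)^+\quad(j\in[n]).
\]

\begin{definition}
Let $\cP=\cP(n,k,\ell)$ be the set of $\bl\in\mathbb{R}^k_{\ge0}$ such that
\begin{equation}\label{eq:P}
\frac{d-|A|}{s}\,E\;\le\;\sum_{j\in[n]\setminus A}u_j\qquad\text{for all }A\subseteq[n]\text{ with }|A|\le k-1 .
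\end{equation}
\end{definition}

It suffices to check \eqref{eq:P} when $A\cap H=\emptyset$. Indeed, removing a hot object from $A$ increases the left side and leaves the right side unchanged.

\begin{proposition}\label{prop:forms}
\begin{enumerate}
\item If $r\ge k+\ell-1$, then $\cP$ is the region \eqref{eq:new}. Otherwise some point of \eqref{eq:new} lies outside $\cP$.
\item If $\ell\ge r$, then $\bl\in\mathbb{R}^k_{\ge0}$ lies in $\cP$ if and only if
\begin{equation}\label{eq:top}
\sum_{i\in I}\lambda_i\le r+1\qquad\text{for all }I\subseteq[k]\text{ with }|I|\le r+1 .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
1) Let $r\ge k+\ell-1$, so that $s=\ell$. Then \eqref{eq:new} is the case $A=\emptyset$ of \eqref{eq:P}. Since $U=\sum_ju_j\ge r\ge d$, we have $\sum_{j\notin A}u_j\ge U-|A|\ge U(d-|A|)/d$. Hence this case implies all the others.

Now let $r<k+\ell-1$. The point $\one_{[k]}+E\be_1$ with $E=r\ell/(k+\ell-1)$ satisfies \eqref{eq:new}, and $E>(r-k+1)^+$. It violates \eqref{eq:P} when $A$ consists of $\min(r,k-1)$ parity nodes.

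2) Here $s=r$ and $d=n-1$. Let $\bl\in\cP$, and let $J\subseteq[n]$ have $r+1$ elements. Taking $A=[n]\setminus J$ gives $E\le\sum_{j\in J}u_j$, and so $\sum_{j\in J}\lambda_j\le r+1$.

Conversely, assume \eqref{eq:top}, $E>0$ and $A\cap H=\emptyset$. Then $1\le|H|\le r$. Let $J$ consist of the $r+1$ nodes outside $A$ with the largest $\lambda_j$. It contains $H$, so \eqref{eq:top} gives $\sum_{j\in J}u_j\ge E$. At most $r$ of these terms are nonzero, so one of them is at least $E/r$. Each of the $k-1-|A|$ nodes outside $A\cup J$ therefore has $u_j\ge E/r$. Summing gives \eqref{eq:P}.
\end{proof}

Table~\ref{tab:results} lists what we prove about $\cP$. The existence statements are over sufficiently large fields.

\begin{table}[ht]
\centering
\caption{Results on $(n,k,\ell)$ codes, where $r=n-k$.}\label{tab:results}
\begin{tabular}{l|l|l}
Parameters & Statement & Reference\\ \hline
all & every region lies in $\cP$ & Theorem~\ref{thm:outer}\\
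condition \eqref{eq:length} & new codes attain $\cP$, which equals \eqref{eq:new} & Theorem~\ref{thm:main}(a)\\
$\ell=1$ or $k-1\le\ell\le r$ & known codes attain $\cP$ & Theorem~\ref{thm:main}(b)\\
$r^n$ divides $\ell$ & known codes attain $\cP$, which equals \eqref{eq:top} & Theorem~\ref{thm:main}(c)\\
$r\ge k+\ell-1$ & an explicit code serves $\frac{n-k}{n-1}\cP$ & Proposition~\ref{prop:explicit}\\
$2\le\ell\le r\le k-3$ & linear codes with linear downloads do not attain $\cP$ & Proposition~\ref{prop:short}
\end{tabular}
\end{table}

\section{Storage Schemes}\label{sec:codes}

\begin{definition}
A \emph{recovery group} for object $i$ is a set of $d$ nodes other than $i$ from which $x_i$ can be recovered by downloading $\ell/s$ symbols from each.
\end{definition}

When $\ell\le r$, a recovery group has $k+\ell-1$ members and each sends one symbol.

\subsection{Regenerating Codes}\label{sec:msr}

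In the following three cases, over every sufficiently large field, there is a linear $(n,k,\ell)$ code in which every $d$-subset of $[n]\setminus\{i\}$ is a recovery group for $i$.
\begin{itemize}
\item For $\ell=1$, any MDS code has this property.
\item For $2k-2\le d\le n-1$, the product-matrix MSR codes \cite{RSK} store $d-k+1$ symbols per node and repair any node with one symbol from each of any $d$ others. This covers $k-1\le\ell\le r$.
\item The MDS codes of Ye and Barg \cite{YB} store $r^n$ symbols per node and repair any node with $r^{n-1}$ symbols from each of the $n-1$ others. Stacking copies covers all multiples $\ell$ of $r^n$.
\end{itemize}
Each of these codes is made systematic by taking the contents of its first $k$ nodes as the objects.

\subsection{Cauchy Codes}\label{sec:cauchy}

Let $g=\lceil k/\ell\rceil$ and assume $r\ge g(k+\ell-1)$. Partition the parity nodes into classes $P_1,\dots,P_g$ of size at least $d$. Partition the objects into sets $I_1,\dots,I_g$ of size at most $\ell$. Choose $\sigma:[k]\to[\ell]$ injective on each $I_\gamma$.

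Choose distinct field elements $z_p$, one for each parity node $p$, and $\alpha_{j,t}$ for $j\in[k]$, $t\in[\ell]$. For a parameter $\varepsilon\in\F$, node $p\in P_\gamma$ stores
\begin{equation}\label{eq:cauchy}
c_p=\sum_{j=1}^k\sum_{t=1}^{\ell}\frac{x_{j,t}}{z_p-\alpha_{j,t}}\,\mathbf{f}^{\gamma}_{j,t},\qquad
\mathbf{f}^\gamma_{j,t}=\begin{cases}\be_t+\varepsilon\be_{\sigma(j)}&\text{if }j\in I_\gamma\text{ and }t\ne\sigma(j),\\ \be_t&\text{otherwise.}\end{cases}
\end{equation}
This code supports two kinds of download. The first is in the spirit of cross subspace alignment \cite{JSJ}. The second is interference alignment as in the Cauchy-based codes of \cite{SRKR}.

\begin{lemma}\label{lem:cauchy}
Over every sufficiently large field there is an $\varepsilon$ for which \eqref{eq:cauchy} is an $(n,k,\ell)$ code with the following properties.
\begin{enumerate}
\item Any $d$ nodes of one class form a recovery group for every object.
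\item If $i\in I_\gamma$, any $d$ nodes of $P_\gamma\cup([k]\setminus\{i\})$ form a recovery group for $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi(z)$ range over row vectors of $\ell$ polynomials of degree less than $k$. Consider the linear map
\[
\Phi_\gamma:\ \phi\mapsto\big(\phi(\alpha_{j,t})\,\mathbf{f}^\gamma_{j,t}\big)_{j,t}\in\F^{k\ell}.
\]
At $\varepsilon=0$ it is invertible, by Lagrange interpolation in each coordinate. At $\varepsilon=0$ the code is also MDS, since it consists of $\ell$ separate systematic Cauchy codes. Both properties say that finitely many determinants, which are polynomials in $\varepsilon$, do not vanish. In a large field they therefore hold for some $\varepsilon\ne0$.

1) Fix $i$ and $\gamma$. Choose $\phi$ so that $\phi(\alpha_{j,t})\mathbf{f}^\gamma_{j,t}$ is $1$ for $j=i$ and $0$ for $j\ne i$. Node $p\in P_\gamma$ sends $\phi(z_p)c_p$. This is the value at $z_p$ of
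\[
\psi(z)+\sum_{t=1}^\ell\frac{x_{i,t}}{z-\alpha_{i,t}},
\]
where $\psi$ is a polynomial of degree at most $k-2$ that does not depend on $p$. Multiplying by $\prod_t(z-\alpha_{i,t})$ gives a polynomial of degree at most $d-1$, which is determined by $d$ values. Its value at $\alpha_{i,t}$ is a known nonzero multiple of $x_{i,t}$.

2) Every node sends its coordinate $t=\sigma(i)$. Since $\sigma$ is injective on $I_\gamma$, a node $p\in P_\gamma$ sends
\[
\sum_{j=1}^k\frac{x_{j,t}}{z_p-\alpha_{j,t}}+\varepsilon\sum_{t'\ne t}\frac{x_{i,t'}}{z_p-\alpha_{i,t'}} .
\]
There are $d$ unknowns here, including all symbols of $x_i$. Each systematic member of the group reveals one of them. The parity members give a square Cauchy system in the others, which is invertible.
\end{proof}

\subsection{Piggybacked Codes with an Extra Layer}\label{sec:piggy}

For fixed $\ell$, the preceding code has length quadratic in $k$. To obtain linear length we use piggybacks \cite{Piggy}, with generic coefficients as in \cite{RTGE}. The additional ingredient is that a node with $\ell$ symbols takes part in $\ell+1$ layers. This gives it one more place for a piggyback.

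Let $2\le\ell\le k$, put $h=\ell+1$, and assume $r\ge h(k+\ell-1)$. Identify $\F^\ell$ with the space of vectors in $\F^h$ whose coordinates sum to zero. We call the coordinates \emph{layers} and index them by $\mathbb{Z}_h$. A node stores $\ell$ coordinates and can compute the remaining one.

Let $m=\lfloor r/h\rfloor\ge d$. Choose disjoint classes $C_t$, $t\in\mathbb{Z}_h$, of $m$ parity nodes each. The other parity nodes, at most $\ell$ in number, are \emph{spare}. A \emph{slot} is a pair $(p,t)$ with $p\in C_{t'}$ for some $t'\ne t$. A node $p$ is \emph{clean in layer $t$} if $(p,t)$ is not a slot. In particular, systematic and spare nodes are clean in every layer.

Label each slot with an object so that the slots of any one node have different labels. The labeling will be chosen in Lemma~\ref{lem:label}. Parity node $p$ stores $c_p=\sum_jM_{p,j}x_j$, where $M_{p,j}$ is defined as follows.
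\begin{itemize}
\item If no slot of $p$ has label $j$, then $M_{p,j}$ is multiplication by a scalar $g_{p,j}$.
\item If $(p,t)$ has label $j$, then $M_{p,j}$ multiplies each coordinate $t'\ne t$ by a scalar $g_{p,j,t'}$. Coordinate $t$ of the result is then fixed by the zero-sum condition.
\end{itemize}

\begin{lemma}\label{lem:piggy}
Over every sufficiently large field, the scalars can be chosen so that this is an $(n,k,\ell)$ code with the following property. Let $R$ be a set of $d$ nodes other than $i$, each of which is clean in layer $t$ or has label $i$ in layer $t$. If at least $\ell-1$ of them have that label, then $R$ is a recovery group for $i$.
\end{lemma}

\begin{proof}
Treat the scalars as independent indeterminates. If we set $g_{p,j,t'}=g_{p,j}$ and take $(g_{p,j})$ to be a Cauchy matrix, the code is MDS. Hence the determinants that express the MDS property are nonzero polynomials.

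Fix $i$, $t$ and $R$, and let each node of $R$ send its coordinate $t$. Let $Y$ be the span of the linear forms $x_{1,t},\dots,x_{k,t}$. Let $X$ be the span of $Y$ and all coordinates of $x_i$. Then $\dim Y=k$ and $\dim X=d$. The nodes send the following forms.
\begin{itemize}
\item A systematic node $j$ sends $x_{j,t}$.
\item A clean parity node sends a combination of $x_{1,t},\dots,x_{k,t}$ with indeterminate coefficients.
\item A node with label $i$ sends a combination of the forms $x_{j,t}$ $(j\ne i)$ and $-x_{i,t'}$ $(t'\ne t)$ with indeterminate coefficients. These forms are a basis of $X$.
\end{itemize}
No indeterminate occurs twice in this list, and at most $k$ nodes of $R$ are clean. We can therefore choose values that make the clean forms independent in $Y$, and then values for which the other forms complete them to a basis of $X$. So the determinant of the $d$ forms in $X$ is a nonzero polynomial. When it does not vanish, the forms determine $x_i$.

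The product of all these determinants is a nonzero polynomial whose degree is bounded in terms of $n$, $k$ and $\ell$. It has a nonzero value over every sufficiently large field.
\end{proof}

\section{Service Rate Region Using Waterfilling}\label{sec:water}

\subsection{An Outer Bound for All Codes}

We start from the cut-set bound of \cite{Dimakis}, in the form we need.

\begin{lemma}\label{lem:cut}
In any download scheme for object $i$, any $r$ nodes other than $i$ together send at least $\ell-b_i$ symbols.
\end{lemma}

\begin{proof}
Fix the contents of the remaining $k-1$ nodes other than $i$. By the MDS property, $x_i$ still takes $|\F|^\ell$ values. These must be distinguished by the symbols from node $i$ and the $r$ given nodes.
\end{proof}

\begin{theorem}\label{thm:outer}
The service rate region of every $(n,k,\ell)$ code, linear or not, is contained in $\cP(n,k,\ell)$.
\end{theorem}

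\begin{proof}
Let $\bl$ be served, and let $A$ be disjoint from $H$ with $a=|A|\le k-1$. Put $\zeta=s/(d-a)\le1$. Give node $j$ the price $y_j=1$ if $j\in H$, $y_j=0$ if $j\in A$, and $y_j=\zeta$ otherwise. We claim that every scheme for every object $i$ satisfies
\begin{equation}\label{eq:price}
\sum_{j=1}^n y_jb_j\ge \ell\, y_i .
\end{equation}
This is clear if $i\in A$ or $b_i=\ell$. So let $i\notin A$ and $\ell'=\ell-b_i>0$.

Among the nodes outside $A\cup\{i\}$, take the $r$ with the smallest $b_j$. They send at least $\ell'$ symbols by Lemma~\ref{lem:cut}. Since the $b_j$ are integers, one of them sends at least $\max(1,\ell'/r)\ge\ell'/s$ symbols. The same is then true of each of the other $k-1-a$ nodes outside $A\cup\{i\}$. Hence
\[
\sum_{j\notin A\cup\{i\}}b_j\ge\ell'+(k-1-a)\frac{\ell'}{s}=\frac{\ell'}{\zeta}.
\]
All these nodes have price at least $\zeta$. The left side of \eqref{eq:price} is thus at least $y_ib_i+\ell'\ge\ell y_i$, as claimed.

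Multiply the capacity constraint of node $j$ by $y_j$ and sum over $j$. By \eqref{eq:price}, we get $\sum_iy_i\lambda_i\le\sum_jy_j$. This rearranges to $E\le\zeta\sum_{j\notin A}u_j$, which is \eqref{eq:P}.
\end{proof}

\subsection{The Corner Points}

For $i\in S\subseteq[k]$ with $n-|S|\ge d$, define the \emph{corner point}
\[
\bp(S,i)=\one_S+\frac{s(n-|S|)}{d}\,\be_i .
\]
At this demand the nodes of $S$ serve their own objects, and all other nodes serve the overflow of object $i$. In \cite{AJKKS}, waterfilling is applied to the loads of the nodes. We apply it to their prices.

\begin{lemma}\label{lem:corner}
Every $\bl\in\cP$ is coordinatewise at most a convex combination of $\one_{[k]}$ and the corner points.
\end{lemma}

\begin{proof}
By the separating hyperplane theorem, it suffices to show that for each nonzero $w\in\mathbb{R}^k_{\ge0}$, one of the listed points $\bp$ has $w\cdot\bp\ge w\cdot\bl$. By symmetry and scaling, assume $1=w_1\ge\dots\ge w_k$. Put $w_j=0$ for $k<j\le n$, and let $B$ be the set of the last $d$ nodes.

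Let $\eta\ge0$ be the least level at which $y_j=\max(w_j,\eta)$ satisfies $\sum_{j\in B}y_j\ge s$. Then $\eta\le s/d<1$, and $y\in[0,1]^n$ is nonincreasing.

\emph{Step 1: $\sum_jy_j=w\cdot\bp$ for one of the listed points.} If $\eta=0$, take $\bp=\one_{[k]}$. Otherwise $\sum_{j\in B}y_j=s$. Let $S=\{j\notin B:w_j\ge\eta\}$, so that $1\in S\subseteq[k]$. Either $S=[n]\setminus B$, or $y_j=\eta$ for all $j\notin S$, in which case $\eta=s/d$. In both cases $\sum_{j\notin S}y_j=s(n-|S|)/d$. So we can take $\bp=\bp(S,1)$.

\emph{Step 2: $w\cdot\bl\le\sum_jy_j$.} We have
\[
w\cdot\bl\le\sum_jy_j\lambda_j\le\sum_jy_j+E-\sum_jy_ju_j ,
\]
so it is enough to show that $\sum_jy_ju_j\ge E$. Scale $(y_j)_{j\in B}$ down to a vector $y'$ with sum $s$, and let $\zeta$ be its largest entry. Since $y$ is nonincreasing,
\begin{equation}\label{eq:lin}
\sum_jy_ju_j\ge\sum_{j\in B}y'_ju_j+\zeta\sum_{j\notin B}u_j .
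\end{equation}
We minimize the right side over the polytope of all $(y',\zeta)\in\mathbb{R}^{d+1}$ with $0\le y'_j\le\zeta\le1$ and $\sum_jy'_j=s$.

At a vertex, at least $d$ inequalities are tight. Since $\zeta>0$, each $j$ accounts for at most one of them. So either all $y'_j$ lie in $\{0,\zeta\}$, or $\zeta=1$ and all but one do. In the second case the last one does too, because $s$ is an integer.

Let $A=\{j\in B:y'_j=0\}$ at such a vertex. Then $\zeta=s/(d-|A|)$, and $\zeta\le1$ gives $|A|\le k-1$. The right side of \eqref{eq:lin} equals $\zeta\sum_{j\notin A}u_j$, which is at least $E$ by \eqref{eq:P}.
\end{proof}

\subsection{Summary}

Every code serves $\one_{[k]}$, and no code serves a point outside $\cP$. A code that serves all corner points therefore has service rate region exactly $\cP$.

\section{Service Rate Region Using Fractional Matchings}\label{sec:match}

Following \cite{KKSS,AJKKS}, we view an allocation as a fractional matching. A \emph{perfect fractional matching for $(S,i)$} assigns nonnegative weights to the recovery groups for $i$ that avoid $S$, so that each node outside $S$ lies in groups of total weight $1$.

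The weights of such a matching sum to $(n-|S|)/d$. Send requests for object $i$ to each group at $s$ times its weight, and let the nodes of $S$ serve their own objects. This serves $\bp(S,i)$.

\subsection{Placing the Piggybacks}

Consider the code of Section~\ref{sec:piggy} and fix an object $i$. Let $L_t$ be the set of nodes with label $i$ in layer $t$. These sets are disjoint, and we write $L$ for their union. The sets
\[
Q_t=L_t\cup(C_t\setminus L),\qquad t\in\mathbb{Z}_h,
\]
partition the $hm$ parity nodes that are not spare. We will use the nodes of $Q_t$ in layer $t$.

\begin{lemma}\label{lem:label}
The slots can be labeled, with different labels within each node, so that for every object and every layer $t$,
\begin{equation}\label{eq:label}
|Q_t|\ge d,\qquad d|L_t|\ge(\ell-1)|Q_t|,\qquad d|L|\ge(\ell-1)(n-1).
\end{equation}
\end{lemma}

\begin{proof}
Note that $n-1\le hm+d$ and $|Q_t|=m+|L_t|-|C_t\cap L|$.

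Suppose first that $m=d$. Number the nodes of each class by $v=0,\dots,m-1$. For $e\in[\ell]$, give node $v$ of $C_t$ the label $\ell v+e$ modulo $k$ in layer $t+e$. The labels within a node differ because $\ell\le k$. Each object arises from some number $a\ge\lfloor\ell d/k\rfloor\ge\ell$ of pairs $(v,e)$, and $|L_t|=|C_t\cap L|=a$ for all $t$. Hence $|Q_t|=d$, which gives the first two inequalities. The third follows from $h\ell\ge(\ell-1)(h+1)$.

Now let $m>d$. We use Edmonds' theorem that the incidence matrix of a union of two laminar families is totally unimodular \cite[Chapter 41]{Schrijver}. Our first family consists of the slots of each node, the slots of each class, and the set of all slots. The second consists of the slots of each layer.

By total unimodularity, the constant vector $1/k$ on the slots can be rounded to a set that meets each member $Z$ of either family in $\lfloor|Z|/k\rfloor$ or $\lceil|Z|/k\rceil$ slots. Give this set one label, remove it, and repeat with $k-1,k-2,\dots,1$ in place of $k$. Every label then occurs $\lfloor|Z|/k\rfloor$ or $\lceil|Z|/k\rceil$ times in every $Z$. In particular, no node repeats a label.

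Each class and each layer has $\ell m$ slots. With $\rho=\ell m/k$, both $|L_t|$ and $|C_t\cap L|$ lie in $\{\lfloor\rho\rfloor,\lceil\rho\rceil\}$, and $|L|\ge h\rho-1$. Thus $d\le m-1\le|Q_t|\le m+1$. For the second inequality there are two cases.
\begin{itemize}
\item If $|Q_t|\le m$, then $|L_t|\ge\rho-1\ge(\ell-1)m/k$, and so $d|L_t|\ge(\ell-1)m$.
\item If $|Q_t|=m+1$, then $|L_t|\ge\rho$, and so $d|L_t|\ge\ell m\ge(\ell-1)(m+1)$.
\end{itemize}
Finally, $d|L|\ge h\ell m-d\ge(\ell-1)(hm+d)$, because $hm\ge\ell d$.
\end{proof}

\begin{lemma}\label{lem:match}
If \eqref{eq:label} holds, the code of Lemma~\ref{lem:piggy} has a perfect fractional matching for every $(S,i)$ with $i\in S\subseteq[k]$.
\end{lemma}

\begin{proof}
Let $T$ be the set of systematic and spare nodes outside $S$. Then $|T|\le n-1-hm$. By \eqref{eq:label}, the numbers $d|L_t|-(\ell-1)|Q_t|$ are nonnegative and sum to at least $(\ell-1)|T|$. So there are $\theta_t\ge0$ with $\sum_t\theta_t=1$ such that
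\[
\omega_t:=\frac{|Q_t|+\theta_t|T|}{d}\qquad\text{satisfies}\qquad\omega_t\ge1\quad\text{and}\quad(\ell-1)\omega_t\le|L_t| .
\]

In each layer $t$ we apply McNaughton's wrap-around rule \cite{McN}. Tile $[0,d\omega_t)$ by half-open intervals. Each node of $Q_t$ owns an interval of length $1$, with the nodes of $L_t$ placed first. Each node of $T$ owns an interval of length $\theta_t$. For $\xi\in[0,\omega_t)$, let $R_t(\xi)$ be the set of owners of the points
\[
\xi,\ \xi+\omega_t,\ \dots,\ \xi+(d-1)\omega_t .
\]
The $d$ owners are distinct because $\omega_t\ge1$. The first $\ell-1$ lie in $L_t$ because $(\ell-1)\omega_t\le|L_t|$. Every owner outside $L_t$ is clean in layer $t$. By Lemma~\ref{lem:piggy}, $R_t(\xi)$ is a recovery group for $i$.

Give each group the measure of the set of $\xi$ that produce it, summed over the layers. In each layer, a node receives weight equal to the length of its interval. Thus a node of $Q_t$ has total weight $1$, and a node of $T$ has total weight $\sum_t\theta_t=1$.
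\end{proof}

\subsection{Codes that Attain the Outer Bound}

\begin{theorem}\label{thm:main}
Let $n>k\ge2$ and $\ell\ge1$, and suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $n-k\ge\min\{\ell+1,\lceil k/\ell\rceil\}(k+\ell-1)$;
\item[(b)] $\ell=1$, or $k-1\le\ell\le n-k$;
\item[(c)] $(n-k)^n$ divides $\ell$.
\end{enumerate}
Then over every sufficiently large finite field there is a linear $(n,k,\ell)$ code whose service rate region is $\cP(n,k,\ell)$. This region contains that of every other $(n,k,\ell)$ code. It equals \eqref{eq:new} when $n\ge2k+\ell-1$, and in particular in case (a).
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:outer}, Lemma~\ref{lem:corner} and Proposition~\ref{prop:forms}, we only need a perfect fractional matching for each $(S,i)$ with $n-|S|\ge d$. Suppose a set has at least $d$ nodes and all its $d$-subsets are recovery groups. Then suitable equal weights on those subsets cover each of its nodes with weight $1$. Applied to $[n]\setminus S$ and the codes of Section~\ref{sec:msr}, this proves (b) and (c).

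In case (a) we may now assume $\ell\ge2$. If $r\ge\lceil k/\ell\rceil d$, use the code of Lemma~\ref{lem:cauchy}. For $i\in I_\gamma$, partition $[n]\setminus S$ into $P_\gamma\cup([k]\setminus S)$ and the other classes, and use equal weights within each part.

Otherwise $\ell+1<\lceil k/\ell\rceil$, so $\ell<k$ and $r\ge(\ell+1)d$. Lemmas~\ref{lem:piggy}, \ref{lem:label} and~\ref{lem:match} then give the code and the matchings.
\end{proof}

\begin{remark}
In these codes a node may have to read all its symbols to compute the one it sends. If $2\le\ell\le k$ and $r\ge7k(k+\ell-1)$, the region \eqref{eq:new} can be attained by sending stored symbols only.

To see this, repeat the construction of Section~\ref{sec:piggy} with $h=\ell$ ordinary coordinates. If $(p,t)$ has label $j$, let $M_{p,j}$ be a generic scalar on the coordinates $t'\ne t$ and a generic linear form in coordinate $t$. Lemmas~\ref{lem:piggy} and~\ref{lem:match} hold by the same arguments. Now $m\ge6kd/\ell>d$, and the balanced labeling of Lemma~\ref{lem:label} gives $m-1\le|Q_t|\le m+1$ and
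\[
d|L_t|\ge(\ell-1)m+\frac{(\ell-1)^2m}{k}-d\ge(\ell-1)(m+2d).
\]
These bounds imply \eqref{eq:label}.
\end{remark}

\subsection{Shorter Codes}

When $n\ge2k+\ell-1$, a simple code over a small field comes within a factor of two of the outer bound, even if \eqref{eq:length} fails.

\begin{proposition}\label{prop:explicit}
Let $r\ge k+\ell-1$. Over every field with at least $r+\max(k,\ell)$ elements, there is an explicit linear $(n,k,\ell)$ code that serves all $\bl$ with $E\le r\ell/d$. In particular, it serves $\frac{n-k}{n-1}\cP$, and every point of $\cP$ whose coordinates are all at least $1$.
\end{proposition}

\begin{proof}
Use \eqref{eq:cauchy} with $\varepsilon=0$ and a single class. The MDS property and part 1 of Lemma~\ref{lem:cauchy} require only that the $z_p$ are distinct and differ from the $\alpha_{j,t}$, and that the array $(\alpha_{j,t})$ has no repeated entry in a row or column. A cyclic array on $\max(k,\ell)$ elements has this property. With equal weights on their $d$-subsets, the parity nodes serve a total rate $r\ell/d$, divided among the objects in any way. This proves the first claim.

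By \eqref{eq:new}, every point of $\cP$ has $E\le(n-1)\ell/d$, and $E\le r\ell/d$ if all its coordinates are at least $1$. Multiplying $\bl$ by a factor $\kappa\le1$ gives overflow at most $\kappa E$. The other claims follow.
\end{proof}

Some length condition is needed in Theorem~\ref{thm:main}(a). The second half of the next proof is a version of the nonexistence argument of Shah et al.\ \cite{SRKR}.

\begin{proposition}\label{prop:short}
If $2\le\ell\le r\le k-3$, no linear $(n,k,\ell)$ code serves all of $\cP$ using schemes in which the nodes send linear functions of their contents.
\end{proposition}

\begin{proof}
Suppose such a code exists. Fix a set $S_0$ of $r-\ell$ objects. For $i\in[k]\setminus S_0$, let $S=S_0\cup\{i\}$. Exactly $d$ nodes lie outside $S$, so $\bl=\one_S+\ell\be_i$ satisfies \eqref{eq:P}.

Give price $1$ to the nodes of $S$ and price $\ell/d$ to the others. Consider a scheme for an object $j\in S$ with $\ell'=\ell-b_j>0$. By Lemma~\ref{lem:cut}, the $r$ smallest downloads from the other nodes total at least $\ell'$, and so the $k-1$ largest are each at least $1$. The priced download is therefore at least
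\[
b_j+\frac{\ell}{d}(\ell'+k-1)\ge\ell .
\]
It equals $\ell$ only if $\ell'=\ell$, the nodes of $S$ send nothing, and each of the other $d$ nodes sends exactly one symbol.

The priced demand and the priced capacity are both $|S|+\ell$. So every scheme in use has priced download exactly $\ell$. Since $\lambda_i>1$, some scheme in use for object $i$ has $b_i<\ell$. Hence $[n]\setminus S$ is a recovery group for $i$.

Delete the nodes of $S_0$. Then restrict to the codewords that vanish on $r-\ell$ chosen parity nodes, and delete those nodes too. We obtain a linear $(k'+\ell,k',\ell)$ code with $k'=k-r+\ell\ge\ell+3$. In it, each object is recovered from one linear symbol of every other node. Write its parities as $c_p=\sum_jM_{p,j}x_j$ for $p\in[\ell]$. The matrices $M_{p,j}$ are invertible. By changing bases within nodes, we may assume $M_{1,j}=M_{p,k'}=I$ for all $j$ and $p$.

Suppose parity $p$ sends $v_{p,i}c_p$ for object $i$, where $v_{p,i}$ is a row vector. Decoding is linear. Comparing the coefficients of $x_i$ shows that the vectors $v_{p,i}M_{p,i}$, $p\in[\ell]$, form a basis, and that the decoder applies an invertible matrix to the parity symbols. For $j\ne i$, the terms in $x_j$ are cancelled by a single symbol. Hence the nonzero vectors $v_{p,i}M_{p,j}$, $p\in[\ell]$, are proportional.

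Let $i<k'$. Taking $j=k'$ shows that we may assume $v_{p,i}=v_i$ for all $p$. Comparing with $p=1$ then shows that $v_i$ is a left eigenvector of $M_{p,j}$ for all $p$ and all $j\ne i$.

If $v_i$ lies in the span of some other vectors $v_j$, that span is invariant under every $M_{p,i}$. It therefore contains the basis $(v_iM_{p,i})_p$ and equals $\F^\ell$. So any $\ell$ of $v_1,\dots,v_{k'-1}$ are independent. The $\ell+1$ vectors $v_2,\dots,v_{\ell+2}$ are thus eigenvectors of $M_{p,1}$ in general position, which forces $M_{p,1}$ to be scalar. Since $\ell\ge2$, the vectors $v_1M_{p,1}$ cannot form a basis, a contradiction.
\end{proof}

\subsection{Summary}

Fix $\ell\ge2$ and consider $r\ge\ell$. Linear codes with linear downloads attain $\cP$ when $r\ge(\ell+1)(k+\ell-1)$, and fail to do so when $r\le k-3$. So for fixed $\ell$, the length condition has the right order in $k$.

\section{Service Rate Region with Access Overheads}\label{sec:overhead}

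A small read usually costs more than its share of a full read. Suppose now that sending a fraction $\beta$ of a node uses $\tau(\beta)$ units of its capacity. We assume that $\tau:[0,1]\to[0,1]$ is nondecreasing and concave, with $\tau(0)=0$ and $\tau(1)=1$. Put
\[
\kappa_m=(k+m-1)\,\tau(1/m),\qquad\kappa^*=\min_{1\le m\le r}\kappa_m .
\]
Let $\mathcal{R}(\kappa)$ be the set of $\bl\in\mathbb{R}^k_{\ge0}$ with $\sum_i\min(\lambda_i,1)+\kappa E\le n$.

\begin{theorem}\label{thm:tau}
Under the cost $\tau$, the service rate region of every $(n,k,\ell)$ code, for every $\ell$, is contained in $\mathcal{R}(\kappa^*)$. If $\ell$ satisfies \eqref{eq:length}, the code of Theorem~\ref{thm:main} serves all of $\mathcal{R}(\kappa_\ell)$. If also $\kappa_\ell=\kappa^*$, that code has the largest region among systematic MDS codes of length $n$, dimension $k$ and any sub-packetization.
\end{theorem}

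\begin{proof}
Take a scheme for object $i$ and put $\beta_j=b_j/\ell$. Sort the fractions of the other nodes as $\beta_{(1)}\ge\dots\ge\beta_{(n-1)}$, and put $\beta_{(n)}=0$. For $m\in[r]$, let $q_m\in\mathbb{R}^{n-1}$ have its first $k+m-1$ entries equal to $1/m$ and the others equal to $0$. Let $a_m=m(\beta_{(k+m-1)}-\beta_{(k+m)})$.

Entry $j$ of $\sum_ma_mq_m$ is $\beta_{(\max(j,k))}\le\beta_{(j)}$. By Lemma~\ref{lem:cut},
\[
\sum_ma_m=\sum_{j=k}^{n-1}\beta_{(j)}\ge1-\beta_i .
\]
Scale the $a_m$ down so that they sum to $1-\beta_i$, and give the remaining weight $\beta_i$ to the zero vector. Monotonicity and concavity of $\tau$ give
\[
\sum_{j\ne i}\tau(\beta_j)\ge\sum_ma_m\kappa_m\ge(1-\beta_i)\kappa^* .
\]
Concavity also gives $\tau(\beta)\ge\beta$, and so $\kappa^*\ge1$. Set the price $y_j$ to $1$ on $H$ and to $1/\kappa^*$ elsewhere. The scheme then has price at least $y_i\beta_i+1-\beta_i\ge y_i$. Summing the priced capacity constraints gives $\sum_iy_i\lambda_i\le\sum_jy_j$. This says that $\bl\in\mathcal{R}(\kappa^*)$.

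Now let $\ell$ satisfy \eqref{eq:length}. The proof of Theorem~\ref{thm:main} gives a perfect fractional matching for every $i\in S\subseteq[k]$. Dividing its weights by $\tau(1/\ell)$ gives rates that serve $\one_S+\frac{n-|S|}{\kappa_\ell}\be_i$.

Let $\bl\in\mathcal{R}(\kappa_\ell)$. If $E=0$, the systematic nodes serve it. Otherwise, put each object $j$ into $S$ with probability $\min(\lambda_j,1)$. Independently, choose $i$ with probability $(\lambda_i-1)^+/E$. Then $i\in S$ always. Coordinate $j$ of the expected served point is
\[
\min(\lambda_j,1)+\frac{n-\sum_{j'}\min(\lambda_{j'},1)}{\kappa_\ell E}\,(\lambda_j-1)^+\ \ge\ \lambda_j .
\]
By convexity, $\bl$ is served.
\end{proof}

\begin{corollary}
Let $\tau(\beta)=\delta+(1-\delta)\beta$ for $\beta>0$, where $0\le\delta\le1$, and let $n\ge4k+3$. Some $(n,k,\ell)$ code has a region strictly larger than \eqref{eq:old} if and only if $\delta<(k-1)/(k+1)$. In that case $\ell=2$ suffices.
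\end{corollary}

\begin{proof}
We have $\kappa_m-k=(m-1)\big(\delta-(1-\delta)(k-1)/m\big)$. If $\delta\ge(k-1)/(k+1)$, this is nonnegative for all $m$, so $\kappa^*=k$. Otherwise $\kappa_2<k$, and $\ell=2$ satisfies \eqref{eq:length} because $r\ge3(k+1)$. In both cases the claim follows from Theorem~\ref{thm:tau}.
\end{proof}

\section{Open Problems}\label{sec:open}

\subsubsection{The Shortest Optimal Codes}
For $2\le\ell\le k-2$, we do not know whether \eqref{eq:new} can be attained at the lengths between $2k+\ell-1$ and \eqref{eq:length}. The two values of $n-k$ differ by a factor of at most $\min\{\ell,\sqrt k\}+1$. Does a length of order $k+\ell$ always suffice?

\subsubsection{High Code Rates}
In the range of Proposition~\ref{prop:short}, linear codes with linear downloads fall short of $\cP$. Their best regions remain to be found, and there may be no single largest one.

\subsubsection{Field Size}
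The codes in Theorem~\ref{thm:main}(a) are obtained by avoiding the zeros of a polynomial. Explicit versions over fields as small as those in Proposition~\ref{prop:explicit} would be more useful in practice.

\section{Concluding Remarks}

The coefficient $k$ in \eqref{eq:old} comes from requiring nodes to send all that they store. With $\ell$ symbols per node, a large field and a length satisfying \eqref{eq:length}, the best coefficient for systematic MDS codes is exactly $1+(k-1)/\ell$. This holds even for parameters at which linear MSR codes do not exist. The reason is that serving requests needs only enough optimal helper sets to form perfect fractional matchings.

\end{document}
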